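\documentclass[journal,comsoc,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Rlin}{R^{*}_{\mathrm{lin}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tp}{top}

\begin{document}
\title{Decentralized Multi-access Coded Caching: Exact Rates for Stabilizable Associations and Asymptotically Optimal Linear Delivery for Dense Associations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-access coded caching system in which a server with $N$ files serves $K\le N$ users having distinct demands. Each of $c$ caches stores a random fraction $\gamma$ of every file, and each set $U$ of $r$ caches is accessed by an arbitrary number $L_U$ of users. Dutta, Thomas and Rajan found the optimal linear delivery rate when the loads $L_U$ are equal, or nonincreasing in colexicographic order. We give a linear scheme for every association. Its rate never exceeds theirs, and on long line networks it is smaller by a factor tending to $\gamma^{1-r}$. The scheme is exactly optimal, among all delivery schemes, for a strictly larger class of associations that we call stabilizable. We then prove a lower bound that goes beyond the acyclic index coding bound. For fixed $r$ and $\gamma$ and $c\to\infty$, it shows that the optimal linear rate is $(1-o(1))L_{\max}((1-\gamma)/\gamma)^r$ whenever a fixed positive fraction of the cache subsets carry the largest load $L_{\max}$, however they are arranged. For $r=2$ this also holds for nonlinear delivery. Finally, the asymptotically optimal linear rate is found for mixed access degrees, when the caches form large classes and the loads depend only on the classes accessed.
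\end{abstract}
\begin{IEEEkeywords}
Coded caching, decentralized caching, index coding, multi-access coded caching, shifting.
\end{IEEEkeywords}

\section{Introduction}
Content delivery networks must be provisioned for their busiest hours. Coded caching \cite{MN1} lowers this peak by placing data near the users in advance, so that one later broadcast can serve several of them. The placement, or prefetching, is either coordinated by the server or performed independently by each cache \cite{MN2}. The second option, called decentralized prefetching, needs no knowledge of the network that will be present at delivery.

In multi-access coded caching \cite{HKD}, a user reads $r$ caches. Most results concern centralized prefetching. When all $r$-subsets of caches serve equally many users, the scheme of \cite{MKR} is optimal under uncoded prefetching \cite{BE}. Schemes for topologies given by combinatorial designs appear in \cite{CWEC}. For arbitrary topologies, Yang \emph{et al.} \cite{Yang} construct deliveries by graph coloring and compare them numerically with the acyclic index coding bound. For cyclic access and a particular centralized placement, Wan \emph{et al.} \cite{WWCC} attain that bound by determinant-based interference alignment.

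Under decentralized prefetching, the case $r=1$ is solved for every user-to-cache association \cite{DT,PR}, and bounds for cyclic access are given in \cite{TDTR}. The closest work to ours is that of Dutta, Thomas and Rajan \cite{DTR}. Their main theorem states that an XOR-based delivery is optimal among linear schemes when every $r$-subset serves $L$ users. They extend it to loads that are nonincreasing in colexicographic order, and ask for an optimal delivery under arbitrary associations.

We show that two things stand in the way: the XOR-based delivery can be far from optimal, and the acyclic bound can be far from tight. We improve both. Throughout, the demands are distinct, each cache stores a random fraction $\gamma\in(0,1)$ of every file, and $L_U$ users access the cache subset $U$. The contributions are the following.
\begin{itemize}
\item A linear delivery scheme is given for every association. Its rate is at most that of \cite{DTR} (Theorem~\ref{th:rate}), and the gain tends to $\gamma^{1-r}$ on long line networks.
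\item For every \emph{stabilizable} association, the optimal rate over all delivery schemes is exactly $\sum_U L_U(1-\gamma)^{\max U}$ in a suitable numbering of the caches (Theorem~\ref{th:exact}). This class contains the associations solved in \cite{DTR}. It also contains line networks with unimodal loads and, for $r=2$, all equally loaded trees.
\item Fix $r\ge2$ and $\gamma$, and let $c\to\infty$. If a fixed positive fraction of the subsets carry the largest load $L_{\max}$, the optimal linear rate is $(1-o(1))L_{\max}((1-\gamma)/\gamma)^r$ (Theorem~\ref{th:dense}). No ordering or symmetry is assumed. For $r=2$ the result holds over all schemes. On some of these networks, the optimal linear rate exceeds every acyclic bound by a factor of nearly $r^r/r!$ when $\gamma$ is small.
\item Suppose that users access at most $r$ caches, the caches form large classes, and the loads depend only on the classes accessed. The optimal linear rate is then asymptotically the weight of a heaviest chain of access types, with an explicit error term (Theorem~\ref{th:chain}).
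\end{itemize}
The exact rate of a general finite association remains open.

Section~\ref{sec:model} describes the model and the index coding background. Section~\ref{sec:delivery} constructs the scheme and Section~\ref{sec:opt} proves the optimality results. Section~\ref{sec:ext} treats mixed access degrees, and Section~\ref{sec:con} concludes.

\textit{Notations:} We write $[n]=\{1,\ldots,n\}$, $U+i=U\cup\{i\}$ and $U-v=U\setminus\{v\}$. The set of the $s$ largest elements of $U$ is $\tp_s(U)$. The entrywise product of matrices is denoted by $\circ$.

\section{System Model and Preliminaries}
\label{sec:model}
The server holds $N$ files of $F$ independent uniform bits. Each of the caches $1,\ldots,c$ independently stores a uniformly random fraction $\gamma=M/N\in(0,1)$ of every file. Put
\[
q=1-\gamma,\qquad \rho=q/\gamma,\qquad \mu(T)=\gamma^{|T|}q^{c-|T|}.
\]
Let $W^k_T$ be the part of file $W^k$ stored in exactly the caches $T\subseteq[c]$. With probability tending to one, $|W^k_T|=\mu(T)F+o(F)$. As in \cite{DTR}, we assume these sizes and let $F\to\infty$ with the network fixed. Terms $o(F)$, including those caused by padding and rounding, are omitted.

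The association is described by the \emph{profile} $\bL=(L_U)$, indexed by the $r$-subsets of $[c]$. Its largest entry is $L_{\max}$, and $K=\sum_U L_U\le N$. A family $\cG$ of $r$-subsets is identified with the profile having one user on each member of $\cG$. Since the demands are distinct, we let user $k$ demand $W^k$ and fix the other files to zero.

The server broadcasts a string $X$ of fixed length. Every user must recover its file without error from $X$ and its caches. The optimal rate $R^*(\bL)$ is the limit superior, as $F\to\infty$, of the least possible length divided by $F$. The optimal linear rate $\Rlin(\bL)$ is defined in the same way with $X$ required to be $\mathbb F_2$-linear in the bits. Per user rates are obtained by dividing by $K$.

In this notation, the lower bound and the achievable rate of \cite{DTR} are, respectively,
\begin{equation}
\label{eq:old}
\lambda(\bL)=\sum_U L_U\,q^{\max U},\qquad
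R_0(\bL)=\rho^r\sum_{S\subseteq[c],\,|S|\ge r}\mu(S)\max_{U\subseteq S}L_U\ \le\ L_{\max}\rho^r .
\end{equation}

\subsection{Review of Index Coding}
Every demanded bit $\beta$ is a message of an index coding problem. Let $T(\beta)$ be the set of caches storing $\beta$, and $U(\beta)$ the set of caches accessed by the user demanding it. We use the standard entropy formulation; see \cite{BKL}. For a set $\cA$ of bits, let $g(\cA)=H(X\mid\text{bits outside }\cA)$. Then $g(\emptyset)=0$, and $g(\cA)$ is at most the length of $X$. For $\beta\notin\cA$,
\[
g(\cA+\beta)-g(\cA)=1-H(\beta\mid X,\ \text{bits outside }\cA+\beta).
\]
This increment has two properties.
\begin{itemize}
\item[(P1)] It is nonnegative, and it does not decrease when $\cA$ is replaced by a subset.
\item[(P2)] It equals $1$ if no bit of $\cA+\beta$ is stored in a cache of $U(\beta)$.
\end{itemize}
A set of bits is \emph{acyclic} if it can be listed so that, for each $\beta$, the caches $U(\beta)$ store neither $\beta$ nor any earlier bit. These are the generalized independent sets used in \cite{DTR}. By (P2), the length of $X$ is at least the size of any acyclic set \cite{BBJK}. Let $\alpha(\bL)$ be the limit superior of the largest such size divided by $F$.

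\subsection{Index Coding and Coded Caching}
List the users in nonincreasing order of $\max U$. From the file of a user with $\max U=j$, take the $q^jF$ bits stored in none of the caches $1,\ldots,j$. The resulting set is acyclic, so for every numbering of the caches
\begin{equation}
\label{eq:acyclic}
\lambda(\bL)\le\alpha(\bL)\le R^*(\bL)\le\Rlin(\bL).
\end{equation}
This is the argument of \cite{WTP,DTR}, and its validity for nonlinear schemes is well known.

\section{Delivery Scheme}
\label{sec:delivery}
The scheme serves a family $\cG$ at the rate $R_0(\cH)$ of a different and cheaper family $\cH$. We first describe which families $\cH$ can be used.

\subsection{Shifting of Subsets of Cache Indices}
For a $c\times c$ matrix $A$, let $A_{U,V}$ be its submatrix with rows $U$ and columns $V$. For families $\cG,\cH$ of $r$-subsets with $|\cG|=|\cH|$, put
\[
A[\cG,\cH]=\big(\det A_{U,V}\big)_{U\in\cG,\,V\in\cH}.
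\]
We call $\cH$ a \emph{template} for $\cG$ if $A[\cG,\cH]$ is nonsingular for some invertible $A$ over a finite field of characteristic two. This relation between families underlies Kalai's algebraic shifting \cite{Kalai}.

For $i<v$, the classical \emph{shift} $\sigma_{iv}$ \cite{Frankl} replaces $U$ by $U-v+i$ for every $U\in\cG$ with $v\in U$, $i\notin U$ and $U-v+i\notin\cG$. We need a localized version. For $0\le s\le r$, the \emph{$s$-blocks} of $\cG$ are the subfamilies $\cG^P=\{U\in\cG:\tp_s(U)=P\}$. An \emph{$s$-shift} applies $\sigma_{iv}$ to one block $\cG^P$, where $v$ is smaller than every element of $P$. It preserves $\tp_s$ of every set. A $0$-shift is an ordinary shift.

\begin{lemma}
\label{lem:template}
Fix $0\le s\le r$. If $\cH$ is obtained from $\cG$ by a sequence of $s$-shifts, then $\cH$ is a template for $\cG$.
\end{lemma}
\begin{IEEEproof}
Let $A$ be lower triangular, with ones on the diagonal and independent indeterminates over $\mathbb F_2$ below it. Put $D(\cG,\cH)=\det A[\cG,\cH]$. A nonzero polynomial takes a nonzero value over a large enough extension field, so it suffices to prove $D(\cG,\cH)\ne0$.

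Let $s=0$. Here we use the known realization of a shift by an elementary matrix; see \cite{HH}. Setting $A=I$ shows that $D(\cH,\cH)\neq0$. By induction, it remains to show that $D(\sigma_{iv}\cG,\cH)\ne0$ implies $D(\cG,\cH)\ne0$.

Let $z$ be a new indeterminate, and obtain $A'$ from $A$ by adding $z$ times row $i$ to row $v$. Since $i<v$, the matrix $A'$ is again lower triangular with unit diagonal. Write $\mathbf a_U=(\det A_{U,V})_{V\in\cH}$. Row $U$ of $A'[\cG,\cH]$ is $\mathbf a_U+z\mathbf a_{U-v+i}$ if $v\in U$ and $i\notin U$, and is $\mathbf a_U$ otherwise. When $U-v+i\in\cG$, a row operation removes the added term. If $\sigma_{iv}$ moves $m$ sets, the coefficient of $z^m$ in $\det A'[\cG,\cH]$ is therefore $D(\sigma_{iv}\cG,\cH)\ne0$. As $\det A'[\cG,\cH]$ arises from $D(\cG,\cH)$ by substitution, $D(\cG,\cH)\ne0$.

Now let $s\ge1$. If $\det A_{U,V}\ne0$, some bijection $\pi:V\to U$ has $\pi(i)\ge i$ for all $i\in V$. Hence, for every $m$, the $m$-th largest element of $V$ is at most that of $U$. So $\tp_s(V)$ either equals $\tp_s(U)$ or has a smaller sum. Ordering the blocks by the sum of $P$ makes $A[\cG,\cH]$ block triangular, with square diagonal blocks $A[\cG^P,\cH^P]$. Each $\cH^P$ is obtained from $\cG^P$ by ordinary shifts, so these blocks are nonsingular by the case $s=0$.
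\end{IEEEproof}

Following \cite{AHH}, a family $\cH$ is \emph{stable} if $V-\max V+i\in\cH$ whenever $V\in\cH$, $i<\max V$ and $i\notin V$. The next two lemmas express standard counting facts \cite{AHH,Frankl} in terms of rates.

\begin{lemma}
\label{lem:stable}
If $\cH$ is stable, then $R_0(\cH)=\lambda(\cH)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $S$ contains a member of $\cH$, and choose such a member $V$ with least sum. By stability, no $i\in S\setminus V$ is smaller than $\max V$. Thus $V$ consists of the $r$ smallest elements of $S$. The sets containing a member of $\cH$ are therefore the sets $V\cup T$ with $V\in\cH$ and $T\subseteq[c]\setminus[\max V]$, each arising once. Finally, $\rho^r\mu(V\cup T)=\mu(T)$, and the sum of $\mu(T)$ over these $T$ is $q^{\max V}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:monotone}
For every family $\cG$ and all $i<v$, we have $R_0(\sigma_{iv}\cG)\le R_0(\cG)$.
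\end{lemma}
\begin{IEEEproof}
Say that a family covers $S$ if one of its members is contained in $S$. A set containing both or neither of $i,v$ is covered by $\cG$ if and only if it is covered by $\sigma_{iv}\cG$. The other sets form pairs $S+i$, $S+v$ with $i,v\notin S$, and the two sets of a pair have equal weight $\mu$.

If $\cG$ covers neither set of a pair, then $\sigma_{iv}\cG$ covers neither. If $\sigma_{iv}\cG$ covers both, take $U\in\sigma_{iv}\cG$ with $U\subseteq S+v$. Since $i\notin U$, the set $U$ is an unmoved member of $\cG$. Hence $v\notin U$ or $U-v+i\in\cG$, and in either case $\cG$ covers both sets. So the number of covered sets in a pair never increases.
\end{IEEEproof}

\subsection{Delivery Algorithm}
Divide the users into \emph{layers}, so that the users in one layer access different subsets. Each layer is a family $\cG$ and is served separately. Within a layer, let $W^U$ be the file demanded by the user accessing $U$.

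Let $\cH$ be a template for $\cG$, with matrix $A$ over the field $\mathbb F$. Work in the commutative algebra $\mathbb F[x_1,\ldots,x_c]/(x_1^2,\ldots,x_c^2)$, which has the basis $x^S=\prod_{v\in S}x_v$, $S\subseteq[c]$. Put $y_i=\sum_vA_{vi}x_v$. Because the characteristic is two,
\[
y_i^2=0,\qquad y^V=\prod_{i\in V}y_i=\sum_{|U|=|V|}(\det A_{U,V})\,x^U .
\]
Since $A$ is invertible, the products $y^S$ form another basis. For $U\in\cG$, define
\begin{equation}
\label{eq:eta}
\eta_U=\sum_{V\in\cH}\big(A[\cG,\cH]^{-1}\big)_{V,U}\;y^V .
\end{equation}
Let $\eta_U[Q]$ denote the coefficient of $x^Q$ in $\eta_U$. By construction,
\begin{equation}
\label{eq:dual}
\eta_{U}[U]=1,\qquad \eta_{U'}[U]=0\quad\text{for distinct }U,U'\in\cG .
\end{equation}
Subfiles are read as vectors over $\mathbb F$, and Algorithm~\ref{alg} acts on them coordinatewise. All its operations are $\mathbb F_2$-linear.

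\begin{algorithm}[ht]
\caption{Delivery through templates}
\label{alg}
\begin{algorithmic}[1]
\FOR{each layer $\cG$, with template $\cH$}
\FOR{$t=0,1,\ldots,c-r$}
\STATE compute $X_t=\sum_{U\in\cG}\eta_U\sum_{T\subseteq[c]\setminus U,\ |T|=t}W^U_T\,x^T$
\STATE transmit the coefficient of $y^S$ in $X_t$ for each $(t+r)$-set $S$ containing a member of $\cH$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $c=4$, and let users $1,2,3$ access $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. Take the template $\{\{1,2\},\{1,3\},\{1,4\}\}$ and $y_i=x_i+\cdots+x_4$. Then \eqref{eq:eta} gives $y_1y_2$, $y_1y_3$ and $y_1y_4$. For $t=1$, the server sends
\[
W^1_{\{3\}}\oplus W^2_{\{1\}},\qquad
W^1_{\{3\}}\oplus W^1_{\{4\}}\oplus W^3_{\{1\}}\oplus W^3_{\{2\}},\qquad
W^2_{\{4\}}\oplus W^3_{\{2\}} .
\]
User $1$ obtains $W^1_{\{3\}}$ from the first transmission and then $W^1_{\{4\}}$ from the second. User $2$ uses the first and the third, and user $3$ uses the third and then the second. The scheme of \cite{DTR} needs four transmissions for these subfiles.
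\end{example}

\begin{theorem}
\label{th:correct}
Algorithm~\ref{alg} satisfies every user. A layer with template $\cH$ is served at rate $R_0(\cH)$.
\end{theorem}
\begin{IEEEproof}
For $|T|=t$, the monomial $x^T$ is a combination of products $y^{T'}$ with $|T'|=t$. Also, $y^Vy^{T'}$ equals $y^{V\cup T'}$ if $V\cap T'=\emptyset$, and is zero otherwise. By \eqref{eq:eta}, all coefficients of $X_t$ that are not transmitted are zero. Every user can therefore rebuild $X_t$ and expand it in the basis $x^S$.

Consider the user accessing $U$ and a missing subfile $W^U_T$, so that $T\cap U=\emptyset$. Put $t=|T|$ and $S=U\cup T$. The coefficient of $x^S$ in $X_t$ is the sum of the terms
\[
\eta_{U'}[Q]\;W^{U'}_{S\setminus Q}
\]
over $U'\in\cG$ and $r$-subsets $Q\subseteq S$ with $U'\cap(S\setminus Q)=\emptyset$. If $Q\ne U$, then $S\setminus Q$ meets $U$, so the user can read this term from its caches. By \eqref{eq:dual}, the terms with $Q=U$ sum to $W^U_T$. Hence the user decodes.

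The transmission indexed by $S$ has $\gamma^{|S|-r}q^{c-|S|+r}F=\rho^r\mu(S)F$ bits. Summing over $S$ gives the rate $R_0(\cH)$.
\end{IEEEproof}

\subsection{Per user transmission rate}
\begin{theorem}
\label{th:rate}
For any profile $\bL$ and $\ell\in[L_{\max}]$, apply ordinary shifts to $\cG_\ell=\{U:L_U\ge\ell\}$ until it becomes a stable family $\cH_\ell$. Then Algorithm~\ref{alg} achieves the per user rate
\[
\frac1K\sum_{\ell=1}^{L_{\max}}\sum_{V\in\cH_\ell}q^{\max V}\ \le\ \frac{R_0(\bL)}{K}.
\]
\end{theorem}
\begin{IEEEproof}
A family that is not stable is changed by some shift, and this lowers the total sum of its elements. So the process ends. Lemmas~\ref{lem:template} and~\ref{lem:stable} and Theorem~\ref{th:correct} give the stated rate, which equals $\sum_\ell R_0(\cH_\ell)/K$. By Lemma~\ref{lem:monotone} and \eqref{eq:old}, $\sum_\ell R_0(\cH_\ell)\le\sum_\ell R_0(\cG_\ell)=R_0(\bL)$.
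\end{IEEEproof}

\subsection{Comparison with the XOR-based scheme}
In the \emph{line network}, one user accesses each window $\{j-r+1,\ldots,j\}$, $r\le j\le c$. A sequence of $1$-shifts turns the windows into the stable family $\{[r-1]+j:r\le j\le c\}$. With this template, Algorithm~\ref{alg} has rate $\sum_{j=r}^cq^j$, which tends to $q^r/\gamma$. On the other hand, the line contains $\lfloor c/r\rfloor$ disjoint windows, so
\[
\rho^r\big(1-(1-\gamma^r)^{\lfloor c/r\rfloor}\big)\le R_0\le\rho^r .
\]
The ratio of the two rates tends to $\gamma^{1-r}$ as $c\to\infty$.

\section{Optimality of the Delivery Scheme}
\label{sec:opt}
\subsection{Stabilizable Associations}
Call a profile \emph{stabilizable}, in a given numbering of the caches, if its users can be divided into layers each of which can be made stable by $s$-shifts for some $s\ge1$. The value of $s$ may depend on the layer.

The following lemma gives conditions that can be read off the loads. For an $s$-subset $P$ of $\{r-s+1,\ldots,c\}$, let $L^{(s)}_P$ be the number of users with $\tp_s(U)=P$. Let $d_j=L^{(1)}_{\{j\}}$ be the number of users whose largest cache is $j$.

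\begin{lemma}
\label{lem:conditions}
Each of the following conditions implies that $\bL$ is stabilizable.
\begin{itemize}
\item[(a)] For some $s\in[r]$, we have $L^{(s)}_{P-\max P+i}\ge L^{(s)}_P$ whenever $r-s<i<\max P$ and $i\notin P$. For $s=1$, this says that $d_r\ge d_{r+1}\ge\cdots\ge d_c$.
\item[(b)] $r=2$, $L_{\max}=1$, and $d_j\ge\min\{j-1,d_{j+1}\}$ for $2\le j<c$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let layer $\ell$ contain the $\ell$-th user with $\tp_s(U)=P$, for every $P$ with $L^{(s)}_P\ge\ell$. Each nonempty $s$-block of this layer is a single set $Q\cup P$. If $Q\ne[r-s]$, an $s$-shift replaces an element of $Q\setminus[r-s]$ by an element of $[r-s]\setminus Q$. The layer can thus be turned into $\{[r-s]\cup P:L^{(s)}_P\ge\ell\}$, which is stable by the hypothesis.

(b) Use one layer. A sequence of $1$-shifts turns it into $\cH=\{\{a,j\}:2\le j\le c,\ a\le d_j\}$. Iterating the hypothesis gives $d_m\ge\min\{m-1,d_j\}$ for $2\le m<j$. Take $\{a,j\}\in\cH$ with $a<j$, and $i<j$ with $i\ne a$. For $m=\max\{a,i\}$ we get $\min\{a,i\}\le\min\{m-1,d_j\}\le d_m$. Hence $\{a,i\}\in\cH$, and $\cH$ is stable.
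\end{IEEEproof}

\begin{theorem}
\label{th:exact}
Let $N\ge K$ and $0<\gamma<1$. If the caches are numbered so that $\bL$ is stabilizable, the optimal per user rate for distinct demands is
\[
\frac{R^*(\bL)}K=\frac{\Rlin(\bL)}K=\frac1K\sum_UL_U(1-\gamma)^{\max U},
\]
and Algorithm~\ref{alg} attains it.
\end{theorem}
\begin{IEEEproof}
Let $\cG_\ell$ be the layers in the definition, and $\cH_\ell$ the stable families obtained from them. By Lemma~\ref{lem:template}, $\cH_\ell$ is a template for $\cG_\ell$. By Theorem~\ref{th:correct} and Lemma~\ref{lem:stable}, the rate is $\sum_\ell\lambda(\cH_\ell)$. An $s$-shift with $s\ge1$ preserves the largest element of every set. The rate thus equals $\sum_\ell\lambda(\cG_\ell)=\lambda(\bL)$, which matches \eqref{eq:acyclic}.
\end{IEEEproof}

\begin{remark}
The set $U-\max U+i$ precedes $U$ in colexicographic order when $i<\max U$. Both optimality theorems of \cite{DTR} are therefore special cases of condition (a) with $s=r$. Sums of profiles that are stabilizable in the same numbering are again stabilizable.
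\end{remark}

\begin{example}
Theorem~\ref{th:exact} gives the exact rate in the following cases.
\begin{itemize}
\item A line network whose window loads first increase and then decrease. Start at a heaviest window, repeatedly add the heavier adjacent window, and number the caches as they appear. Then $d_r\ge\cdots\ge d_c$.
\item A network with $r=2$ in which each cache $j$ shares one user with each of $\min\{j-1,m\}$ arbitrarily chosen earlier caches. Condition (b) gives $R^*=\sum_j\min\{j-1,m\}q^j$. The case $m=1$ covers every tree.
\item The profile $(1,1,1,3,3,3)$ with $c=4$ and $r=2$, for which the bounds plotted in \cite{DTR} differ. After cache $4$ is renumbered as the first cache, condition (a) holds with $s=2$. Hence $R^*=3q^2+4q^3+5q^4$.
\end{itemize}
\end{example}

\subsection{Dense Associations}
We now prove lower bounds that can exceed $\alpha(\bL)$. Let $n$ be an integer with $n\gamma\ge27$, and put
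\[
\theta=(n\gamma)^{-1/3},\qquad \tau=\lfloor(1+\theta)n\gamma\rfloor,\qquad p=\Pr[\mathrm{Bin}(n-1,\gamma)\le\tau].
\]
Chebyshev's inequality gives $p\ge1-\theta$. Also $\tau+1\le(1+2\theta)n\gamma$, so
\begin{equation}
\label{eq:kappa}
\kappa\triangleq\frac{nqp}{\tau+1}\ \ge\ \frac{1-\theta}{1+2\theta}\,\rho\ \ge\ (1-3\theta)\rho .
\end{equation}

The next proof multiplies the decoding matrix entrywise by low-rank matrices that cancel the side information. Such products are known from the relation between the minrank of a graph and that of its complement; see \cite{LS}. Our multipliers are in the spirit of Alon's partitioned two-families theorem \cite{Alon}. For use in Section~\ref{sec:ext}, the lemma allows users to access different numbers of caches.

\begin{lemma}
\label{lem:linear}
Let $\cV_1,\ldots,\cV_r$ be disjoint sets of $n$ caches. For $0\le j\le r$, let $K_j$ be the number of users that access exactly one cache in each of $\cV_1,\ldots,\cV_j$ and no other cache. Then, whatever other users are present,
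\[
\Rlin\ \ge\ \sum_{j=0}^rK_j\,(\kappa/n)^j .
\]
\end{lemma}
\begin{IEEEproof}
Let $\cB_j$ consist of the bits $\beta$ demanded by the users counted in $K_j$ that satisfy
\[
T(\beta)\cap U(\beta)=\emptyset,\qquad |T(\beta)\cap\cV_i|\le\tau\quad\text{for all }i\le j .
\]
Then $|\cB_j|=K_j(qp)^jF$. Write $\cB_{\ge j}=\cB_j\cup\cdots\cup\cB_r$.

Take any linear scheme and set the bits outside $\cB_{\ge0}$ to zero. Let $\mathbf e_\beta$ be the column of the encoding matrix that belongs to $\beta$. It is not in the span of the columns $\mathbf e_{\beta'}$ with $\beta'\ne\beta$ and $T(\beta')\cap U(\beta)=\emptyset$. Otherwise, some library with $\beta=1$ would give the user of $\beta$ the same observations as the zero library. So some linear functional $f_\beta$ equals $1$ on $\mathbf e_\beta$ and vanishes on all those columns. The matrix $\bQ_0=(f_\beta(\mathbf e_{\beta'}))$, indexed by $\cB_{\ge0}$, has unit diagonal and rank at most the length of $X$. Moreover,
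\begin{equation}
\label{eq:fit}
\bQ_0(\beta,\beta')=0\quad\text{if }\beta\ne\beta'\text{ and }U(\beta)\cap T(\beta')=\emptyset .
\end{equation}

Pass to an extension field with distinct elements $\xi_1,\ldots,\xi_c$. This does not change ranks. For $i\in[r]$ and $\beta,\beta'\in\cB_{\ge i}$, let $a_i(\beta)$ be the unique cache in $U(\beta)\cap\cV_i$, and put
\[
\mathbf P_i(\beta,\beta')=\prod_{v\in T(\beta')\cap\cV_i}\big(\xi_{a_i(\beta)}-\xi_v\big).
\]
This is a polynomial of degree at most $\tau$ in $\xi_{a_i(\beta)}$ whose coefficients depend only on $\beta'$. Hence $\rk\mathbf P_i\le\tau+1$. The entry is zero exactly when $a_i(\beta)\in T(\beta')$. In particular, all diagonal entries are nonzero.

For $0\le j<r$, let $\bQ_j'$ be the principal submatrix of $\bQ_j$ on $\cB_{\ge j+1}$, and define $\bQ_{j+1}=\bQ_j'\circ\mathbf P_{j+1}$. Every $\bQ_j$ has nonzero diagonal entries. Since rank is submultiplicative under entrywise products,
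\[
\rk\bQ_{j+1}\le(\tau+1)\rk\bQ_j' .
\]

Consider an off-diagonal entry $\bQ_j(\beta,\beta')$ with $\beta\in\cB_j$. If $U(\beta)\cap T(\beta')=\emptyset$, it is zero by \eqref{eq:fit}. Otherwise $a_i(\beta)\in T(\beta')$ for some $i\le j$, and its factor $\mathbf P_i(\beta,\beta')$ is zero. So each row of $\bQ_j$ indexed by $\cB_j$ is nonzero only on the diagonal. It follows that $\rk\bQ_r=|\cB_r|$ and, for $j<r$,
\[
\rk\bQ_j=|\cB_j|+\rk\bQ_j'\ \ge\ |\cB_j|+\frac{\rk\bQ_{j+1}}{\tau+1}.
\]
Thus $\rk\bQ_0\ge\sum_j|\cB_j|(\tau+1)^{-j}$. Dividing by $F$ gives the claim.
\end{IEEEproof}

For $r=2$, an entropy argument removes the assumption of linearity.

\begin{lemma}
\label{lem:nonlinear}
Let $\cV_1,\cV_2$ be disjoint sets of $n$ caches, with $L_{\{a,b\}}\ge L$ for all $a\in\cV_1$ and $b\in\cV_2$. Then $R^*(\bL)\ge L\kappa\rho\,(1-q^n)$.
\end{lemma}
\begin{IEEEproof}
Write $\cV_1=\{a_1,\ldots,a_n\}$. For each pair $\{a_i,b\}$ with $b\in\cV_2$, select $L$ of its users. From their files take the bits $\beta$ with
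\[
T(\beta)\cap\{a_1,\ldots,a_i,b\}=\emptyset,\qquad |T(\beta)\cap\cV_2|\le\tau,
\]
and call $i$ the level of these bits. The set $\cB$ of all bits taken has size
\[
|\cB|=Lnqp\sum_{i=1}^nq^iF=Lnqp\,\rho(1-q^n)F .
\]
List $\cB$ in nonincreasing order of level. Let $w_\beta\ge0$ be the increment of $g$ when $\beta$ is added to its predecessors, so that $\sum_{\beta\in\cB}w_\beta=g(\cB)$.

Fix $b\in\cV_2$. Let $\mathcal C_b=\{\beta\in\cB:b\notin T(\beta)\}$ and $\mathcal D_b=\{\beta\in\cB:b\in U(\beta)\}$, so that $\mathcal D_b\subseteq\mathcal C_b$. Build up $\mathcal C_b$ in the same order. By (P1), the increment of each $\beta$ is now at least $w_\beta$. If $\beta\in\mathcal D_b$ has level $i$, then $\beta$ and its predecessors in $\mathcal C_b$ are stored in neither $a_i$ nor $b$. By (P2), its increment is $1$. Therefore
\[
\sum_{\beta\in\cB}w_\beta=g(\cB)\ \ge\ g(\mathcal C_b)\ \ge\ |\mathcal D_b|+\sum_{\beta\in\mathcal C_b\setminus\mathcal D_b}w_\beta ,
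\]
which rearranges to
\[
|\mathcal D_b|\le\sum_{\beta\in\cB:\ b\in T(\beta)\cup U(\beta)}w_\beta .
\]
Sum over $b\in\cV_2$. The sets $\mathcal D_b$ partition $\cB$, and each $w_\beta$ occurs at most $\tau+1$ times. Hence $|\cB|\le(\tau+1)g(\cB)$. As $g(\cB)$ is at most the length of $X$, the claim follows.
\end{IEEEproof}

To find the sets $\cV_i$ inside an arbitrary association, we use a theorem of Erd\H{o}s \cite{Erdos}. For $r,n\ge2$, there is a constant $C(r,n)$ with the following property. If a family of $r$-subsets of $[c]$ has more than $C(r,n)\,c^{\,r-1/n^{r-1}}$ members, then there are disjoint $n$-sets $\cV_1,\ldots,\cV_r$ such that the family contains every set $\{a_1,\ldots,a_r\}$ with $a_i\in\cV_i$.

\begin{theorem}
\label{th:dense}
Fix $r\ge2$ and $\gamma,\varepsilon\in(0,1)$. There are $\delta>0$ and $c_0$ such that the following holds for all $c\ge c_0$, $N\ge K$ and distinct demands. If at least $c^{\,r-\delta}$ cache subsets have load $L_{\max}$, then
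\[
(1-\varepsilon)\,\frac{L_{\max}}K\Big(\frac{1-\gamma}{\gamma}\Big)^r\ \le\ \frac{\Rlin(\bL)}K\ \le\ \frac{L_{\max}}K\Big(\frac{1-\gamma}{\gamma}\Big)^r .
\]
For $r=2$, the same bounds hold for $R^*(\bL)/K$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:rate} and \eqref{eq:old}. For the lower bound, choose $n\ge27/\gamma$ so large that $(1-3\theta)^r(1-q^n)\ge1-\varepsilon$, and put $\delta=1/(2n^{r-1})$. For large $c$, the theorem of Erd\H{o}s applies to $\{U:L_U=L_{\max}\}$ and yields $\cV_1,\ldots,\cV_r$. Lemma~\ref{lem:linear} with $K_r=L_{\max}n^r$, together with \eqref{eq:kappa}, gives
\[
\Rlin(\bL)\ge L_{\max}\kappa^r\ge(1-\varepsilon)L_{\max}\rho^r .
\]
For $r=2$, Lemma~\ref{lem:nonlinear} gives $R^*(\bL)\ge L_{\max}\kappa\rho(1-q^n)\ge(1-\varepsilon)L_{\max}\rho^2$.
\end{IEEEproof}

\begin{remark}
The main theorem of \cite{DTR} assumes that all $\binom cr$ subsets carry the same load. By Theorem~\ref{th:dense}, a vanishing fraction of them already forces the same linear rate up to a factor $1-\varepsilon$. In this regime, both Algorithm~\ref{alg} and the scheme of \cite{DTR} are thus nearly optimal among linear schemes. For large $c$, every profile satisfies the hypothesis once fewer than $c^{\,r-\delta}$ of its loads are lowered: cap all loads at the $\lceil c^{\,r-\delta}\rceil$-th largest one. The threshold $c_0$ given by the proof is very large. Section~\ref{sec:ext} gives explicit bounds for more structured profiles.
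\end{remark}

\begin{example}
No choice of acyclic set can prove Theorem~\ref{th:dense}. Let the caches form $r$ groups of size $n$, and let one user access each set consisting of one cache per group. Read the list of an acyclic set backwards, and let $U_1,U_2,\ldots$ be the cache subsets of its users in order of first appearance. The listed bits of the $i$-th user are stored in no cache of $U_1\cup\cdots\cup U_i$. If this union has $m_j$ caches in group $j$, then $i\le m_1\cdots m_r$, so it has at least $ri^{1/r}$ caches. Hence
\[
\alpha\le\sum_{i\ge1}q^{\,ri^{1/r}}\le\int_0^\infty q^{\,rx^{1/r}}dx=\frac{r!}{(r\ln(1/q))^r}\le\frac{r!}{(r\gamma)^r}.
\]
Lemma~\ref{lem:linear} now gives
\[
\Rlin/\alpha\ \ge\ (1-3\theta)^r q^r\,r^r/r! .
\]
The right side tends to $r^r/r!$ as $\gamma\to0$ and $n\gamma\to\infty$. For $r=2$, Lemma~\ref{lem:nonlinear} shows that $R^*/\alpha\ge2-o(1)$ in the same limit.
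\end{example}

\section{Extension to a more general setting}
\label{sec:ext}
We now let a user access any number of caches up to $r$, as \cite{BE} does for centralized prefetching. Partition the caches into classes $\mathcal N_1,\ldots,\mathcal N_m$, which may represent regions or tiers of a network. The \emph{type} of $U$ is
\[
\bu=(|U\cap\mathcal N_1|,\ldots,|U\cap\mathcal N_m|),
\]
and we write $|\bu|=|U|$. Every subset of type $\bu$ is accessed by $L_\bu$ users. The numbers $L_\bu\ge0$ are arbitrary for $|\bu|\le r$.

Order these types coordinatewise, and give $\bu$ the weight $\omega(\bu)=L_\bu\rho^{|\bu|}$. Let $\Gamma$ be the largest total weight of a chain:
\[
\Gamma=\max_{\bu_1<\bu_2<\cdots<\bu_k}\ \sum_{j=1}^kL_{\bu_j}\Big(\frac{1-\gamma}\gamma\Big)^{|\bu_j|}.
\]

\subsection{Delivery Scheme}
The scheme lets incomparable types share transmissions, by a weighted form of Mirsky's decomposition into antichains \cite{Mirsky}. Let $h(\bu)$ be the largest weight of a chain, possibly empty, lying strictly below $\bu$. Assign to $\bu$ the interval
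\[
I_\bu=[\,h(\bu),\,h(\bu)+\omega(\bu)\,)\subseteq[0,\Gamma).
\]
If $\bu<\bu'$, then $h(\bu')\ge h(\bu)+\omega(\bu)$, so $I_\bu$ and $I_{\bu'}$ are disjoint. Divide $I_\bu$ into $L_\bu$ slots of length $\rho^{|\bu|}$.

For each $S\subseteq[c]$, the server sends a string of $\Gamma\mu(S)F$ bits, whose positions are identified with $[0,\Gamma)$ by scaling. Let user $k$ be the $\ell$-th user of a subset $U\subseteq S$ of type $\bu$. The subfile $W^k_{S\setminus U}$ has $\rho^{|\bu|}\mu(S)F$ bits, and it is XORed into the $\ell$-th slot of $I_\bu$. This is done for all such users. The total rate is $\Gamma\sum_S\mu(S)=\Gamma$.

Every subfile $W^k_T$ that user $k$ lacks occurs in the string for $S=T\cup U$. Suppose that it overlaps the subfile $W^{k'}_{S\setminus U'}$ of another user. We cannot have $U=U'$, because the slots would differ. We cannot have $U\subsetneq U'$, because the intervals would be disjoint. Hence $U$ meets $S\setminus U'$, and user $k$ can cancel $W^{k'}_{S\setminus U'}$ using its caches. So every user decodes.

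\subsection{Lower Bound}
\begin{theorem}
\label{th:chain}
In the setting of this section, let $N\ge K$ and let the demands be distinct. If every class has at least $rn$ caches and $n\gamma\ge27$, then
\[
\Big(1-\frac3{(n\gamma)^{1/3}}\Big)^r\,\frac\Gamma K\ \le\ \frac{\Rlin}K\ \le\ \frac\Gamma K .
\]
\end{theorem}
\begin{IEEEproof}
The scheme above gives the upper bound. Extend a chain of weight $\Gamma$ to a chain $\bu_0<\bu_1<\cdots<\bu_r$ with $|\bu_j|=j$. Weights are nonnegative, so this chain also has weight $\Gamma$. Let $i_j$ be the coordinate in which $\bu_j$ exceeds $\bu_{j-1}$. The class sizes allow us to choose pairwise disjoint $n$-sets $\cV_j\subseteq\mathcal N_{i_j}$ for $j\in[r]$.

A subset consisting of one cache from each of $\cV_1,\ldots,\cV_j$ has type $\bu_j$. Thus $K_j=L_{\bu_j}n^j$ in Lemma~\ref{lem:linear}. With \eqref{eq:kappa}, we obtain
\[
\Rlin\ \ge\ \sum_{j=0}^rL_{\bu_j}\kappa^j\ \ge\ (1-3\theta)^r\,\Gamma .
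\]
\end{IEEEproof}

\begin{example}
Take two classes, and let $L_{(1,0)}=L$. If the only other nonzero load is $L_{(0,2)}=L'$, then $\Gamma=\max\{L\rho,L'\rho^2\}$, so the cheaper group of users is served at no extra cost in the limit. If it is instead $L_{(1,1)}=L'$, then $\Gamma=L\rho+L'\rho^2$. In that case, linear coding across the two groups gains nothing as the classes grow.
\end{example}

\section{Conclusion}
\label{sec:con}
We determined the exact delivery rate of decentralized multi-access coded caching, with distinct demands, for all stabilizable associations. The scheme uses a change of basis to serve one association at the rate of a shifted one. Lower bounds stronger than the acyclic bound gave the asymptotically optimal linear rate when many subsets carry the largest load, and also for loads determined by large cache classes. Two questions remain open: the exact rate of a general finite association, and whether Theorem~\ref{th:dense} holds for nonlinear delivery when $r\ge3$.

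\end{document}
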